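\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\Aff}{\mathbb A}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\Oh}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}

\title[An exact series for the entropy profiles of a definable set]
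{An exact series for the entropy profiles of a definable set over large finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boege determined the entropy profile of the uniform distribution on the
$\FF_q$-points of a definable set up to an error $\Oh(\log q/\sqrt q)$.
We remove the error term. Once $q$ exceeds a computable bound which depends
only on the defining formula, the profile is the sum of a convergent series
in $q^{-1/2}$, linear in $\log q$. Its coefficients are computable
trigonometric sums in the degree of $\FF_q$ over a fixed base field, and one
computable modulus governs all orders. On each residue class of degrees, a
conditional mutual information either vanishes for all large $q$ or equals
$q^{-\kappa+o(1)}$ for a computable integer $\kappa$. This integer is at most
four times the dimension of the set, and the bound is attained.
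\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set in finitely many variables $x_N=(x_i:i\in N)$, defined by a
first-order formula in the language of rings with parameters from a finite
field $\FF$. Write $\GG_e$ for the extension of $\FF$ of degree $e$ and
$q=|\GG_e|$. A uniformly chosen point of $X(\GG_e)$ is a random vector $\xi$.
Its \emph{entropy profile} $h_e$ lists the Shannon entropies
$h_e(I)=H(\xi_I)$, $I\subseteq N$, and hence determines the conditional
mutual informations
\[
 h_e(I:J\mid K)=h_e(I\cup K)+h_e(J\cup K)-h_e(I\cup J\cup K)-h_e(K).
\]
Their vanishing expresses conditional independence and, for $I=J$,
functional dependence.

For an irreducible variety, Mat\'u\v s \cite{Matus} showed that $h_e/\log q$
tends to the algebraic matroid along a suitable tower of fields, and Matera
\cite{Matera} supplied explicit constants for this convergence. The most
precise result known to us, and our starting point, is the main theorem of
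Boege \cite[Section~3.3]{Boege}: for every definable set
\begin{equation}\label{eq:Boege}
 h_e(I)=u_0(e)+v_0(e)\log q+\Oh\Bigl(\frac{\log q}{\sqrt q}\Bigr),
\end{equation}
where $u_0$ and $v_0$ are computable and periodic. Its purpose is to test
examples against information inequalities, in the manner of Kaced and
Romashchenko \cite{KR}. (The question behind that work, whether the
almost-entropic region is semialgebraic, has since been answered negatively
by Takahashi; see Csirmaz's account \cite{Csirmaz}.) Such tests often compare
quantities which tend to zero. In that situation \eqref{eq:Boege} gives
neither their signs nor their ratio, and it cannot tell an exact conditional
independence from an approximate one.

In this paper we replace the estimate \eqref{eq:Boege} by an identity.
\begin{enumerate}
\item For all $q$ above a computable bound, which depends on the formula but
not on the characteristic or the parameters,
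\[
 h_e(I)=\sum_{j\ge0}\bigl(u_j(e)+v_j(e)\log q\bigr)\,q^{-j/2}.
\]
The series converges geometrically. Every coefficient is a computable finite
sum $\sum_\omega c_\omega\omega^e$ with algebraic $\omega$ of modulus one
(Theorem~\ref{thm:Main}).

\item Already $u_1$ and $v_1$ need not be periodic. Nevertheless the profiles
still fall into finitely many types, indexed by the residue of $e$ modulo a
computable $m$. Above the bound in (1), a polynomial equation in $h_e$ holds
either on an entire residue class, or for only $\Oh(\log E)$ of its members
$e\le E$ (Theorem~\ref{thm:Branch}).

\item On each of these classes, $h_e(I:J\mid K)$ is either identically zero or
$q^{-\kappa+o(1)}$ for an \emph{integer} $\kappa$, although the entropies
themselves contain half-integral powers of $q$. If $|X(\GG_e)|=\Oh(q^d)$, then
$\kappa\le4d$, which is optimal. Both the alternative and $\kappa$ are
computable (Theorem~\ref{thm:CI}).
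\end{enumerate}
Apart from the last two sentences of (3), these results are proved for a
larger class of distributions, which is closed under marginals and
conditional products.

The series comes from expanding the logarithm of a fiber size and reading each
power as a point count on a fiber product. Neither step is new in itself:
moments of point counts go back at least to Birch \cite{Birch}, and
Ortiz-Mu\~noz \cite{Ortiz} uses the logarithmic series to write entropy as a
cardinality. We take the use of fiber decompositions from \cite{Boege} and the
passage from formulas to varieties from Kiefe \cite{Kiefe}. What has to be
added is control over infinitely many zeta functions at once. Convergence
follows from Bombieri's degree bound. The modulus $m$ comes from a finiteness
property of Frobenius eigenvalues modulo a prime, modeled on the finiteness of
Hecke eigensystems modulo a prime \cite{Jochnowitz}. The integrality of
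$\kappa$ rests on Deligne's theory of weights.

Section~\ref{sec:Background} introduces the distributions, collects the
results on point counts which we use, and ends with an example hidden in the
error term of \eqref{eq:Boege}. Section~\ref{sec:Series} derives the series
and the modulus. Section~\ref{sec:Ineq} applies them to information
inequalities and conditional independence.

\section{Definable distributions and point counts}\label{sec:Background}

Logarithms are natural and $0\in\NN$. The letter $\GG$ denotes a finite field
and $q$ its size. For a tuple of variables $x$, the set of its values in $\GG$
is $\GG^x$. A \emph{function in $x$} assigns a real number to every finite
field $\GG$ and every $a\in\GG^x$. Formulas have no parameters; these are
treated as further variables $y$ and substituted at the end. The indicator
function of a formula $Y$ is $\one_Y$. A \emph{progression} is an infinite
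arithmetic progression of positive integers.

\subsection{Definable distributions}

\begin{definition}
The \emph{masses} form the smallest class of functions which contains all
$\one_Y$ and is closed under adding dummy variables, sums, products, inversion
$w\mapsto w^{-1}$ (with $0^{-1}=0$) and summation of one variable over $\GG$.

A mass $w(x_N;y)$, a finite field $\FF$ and a vector $b\in\FF^y$ specify a
\emph{definable distribution}: on $\GG_e^N$ it is proportional to
$w(\,\cdot\,;b)$. Its entropy profile is $h_e$. If $w(\,\cdot\,;b)$ vanishes on
$\GG_e^N$, we put $h_e=0$.
\end{definition}

For $w=\one_X$ this is the uniform distribution on a definable set, as in
\cite{Boege}. The normalized function $P=w\cdot(\sum_{x_N}w)^{-1}$ and its
marginals $P_I$ are masses. So is the conditional product
$P(x_L,x_{N\setminus L})\,P(x_L,x'_{N\setminus L})\,P_L(x_L)^{-1}$ which
underlies the Copy lemma.

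\subsection{Counting points}

We rely on three known theorems. The first is due to Chatzidakis, van den
Dries and Macintyre, and its effective form to Fried, Haran and Jarden.

\begin{theorem}[\cite{CDM}, {\cite[Theorem~6.4]{FHJ}}]\label{thm:CDM}
From a formula $Y(x,t)$ one can compute a constant $C$, finitely many formulas
$Z_k(x)$, rationals $\nu_k\ge0$ and $c_k\in\NN$ with the following property.
If $q\ge C$, then the $Z_k$ partition $\GG^x$, and on $Z_k$ we have
$\bigl|\sum_t\one_Y-\nu_kq^{c_k}\bigr|\le C\nu_kq^{c_k-1/2}$.
\end{theorem}

\begin{theorem}[\cite{Kiefe}]\label{thm:Kiefe}
In all sufficiently large finite fields, a formula $Y(x)$ is equivalent to a
fixed Boolean combination of formulas $\exists t\colon g(x,t)=0$, where $t$ is
a single variable and $g\in\ZZ[x,t]$.
\end{theorem}

The combination and the bound on the field size can be found by search,
because the theory of finite fields is decidable \cite{Ax}. The third theorem
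combines the trace formula \cite{SGA}, Deligne's theorem
\cite[Section~3.3]{Deligne} and Bombieri's bound $(4D+5)^{2s+1}$ on the total
degree of the zeta function of a system of degree $D$ in $s$ variables
(\cite{Bombieri}; see \cite[Lemma~4.1]{CRW}). Put $B=13^3$.

\begin{theorem}\label{thm:Weil}
Let $V\subseteq\Aff^s$ be defined over $\FF$ by equations of degree at most
two. Then
\[
 |V(\GG_e)|=\sum_\lambda n_\lambda\lambda^e\quad(e\ge1),\qquad
 n_\lambda\in\ZZ\setminus\{0\},\qquad \sum_\lambda|n_\lambda|\le B^s .
\]
Each $\lambda$ is an algebraic integer and $|\lambda|$ is an integral power of
$|\FF|^{1/2}$. For every prime $\ell\nmid q$ and every embedding
$\overline\QQ\to\overline\QQ_\ell$, it is an eigenvalue of the geometric
Frobenius on some $H^i_c(V_{\overline\FF},\QQ_\ell)$.
\end{theorem}

We call the $\lambda$ the \emph{roots} of $V$. By the degree bound, they and
the $n_\lambda$ can be computed from finitely many point counts.

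A \emph{trigonometric sum} is a finite sum $c(e)=\sum_\omega c_\omega\omega^e$
with \emph{amplitudes} $c_\omega\in\CC$ and distinct algebraic
\emph{frequencies} $\omega$ of modulus one. We write
$\|c\|=\sum_\omega|c_\omega|$.

\begin{lemma}\label{lem:Torus}
Consider finitely many trigonometric sums such that the $m$-th powers of their
frequencies generate a torsion-free group, and a progression $\EE$ with
difference $m$. There are a torus $T=(S^1)^s$ and points $z_e\in T$,
equidistributed along every subprogression of $\EE$, such that each of the
sums has the form $c(e)=\tilde c(z_e)$ on $\EE$ for a Laurent polynomial
$\tilde c$.
\end{lemma}

\begin{proof}
Take a basis $\zeta_1,\dots,\zeta_s$ of the group and put
$z_e=(\zeta_1^t,\dots,\zeta_s^t)$ for $e=\min\EE+mt$. No non-trivial monomial
in the $\zeta_i$ is a root of unity, so Weyl's criterion applies.
\end{proof}

Any single trigonometric sum meets the hypothesis for all multiples of some
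$m$. Consequently, \emph{a trigonometric sum which tends to zero along a
progression vanishes on it}.

\subsection{An example below the error term}\label{sec:Example}

The Ingleton functional
\[
 \alpha(h)=h(3:4\mid1)+h(3:4\mid2)+h(1:2)-h(3:4)
\]
is non-negative on all entropy profiles on which
$\beta(h)=h(1:2)+h(1:2\mid3)$ vanishes. This inequality is \emph{essentially
conditional}: $\alpha+\lambda\beta\ge0$ is invalid for every real $\lambda$.
One proof in \cite{KR} uses a curve of binary distributions, which can be
recast as a variety. Let $X\subseteq\Aff^5$ consist of the four lines above
$(0,0,0,1)$, $(0,1,0,0)$, $(1,0,0,1)$, $(1,1,0,1)$ and the single point
$(1,0,1,1,0)$. The three conditional terms vanish, and
\[
 \alpha(h_e)\sim-\frac{\log(4/3)}{4q},\qquad
 \beta(h_e)\sim\frac1{32q^2}.
\]
So $X$ refutes every unconditional version. Both quantities are far smaller
than the error in \eqref{eq:Boege}, and both become zero when the isolated
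point is deleted. To detect such examples we must keep the lower-dimensional
parts of $X$ as well as the fluctuations of the fiber sizes.

\section{Expanding entropy profiles of a definable set}\label{sec:Series}

The mechanism is already visible in a family of cubic curves.

\begin{example}\label{ex:Birch}
Let $X$ be the hypersurface $y^2=x^3+sx+t$ in characteristic at least five.
It has $q^3$ points, of which $q-a(s,t)$ lie above $(s,t)$, where
$|a(s,t)|\le2\sqrt q$. Taylor expansion gives
\[
 h_e(\{s,t\})=2\log q-\sum_{i\ge2}\frac1{i(i-1)\,q^{i+2}}\sum_{s,t}a(s,t)^i .
\]
Each inner sum is a combination of point counts of fiber powers of $X$. For
even $i$ and prime $q$ it involves the trace of a Hecke operator on cusp forms
of weight $i+2$ \cite{Birch}; Ramanujan's $\tau(q)$ enters at $i=10$. Thus we
must be prepared for new roots at arbitrarily high orders.
\end{example}

\subsection{Counting functions and series}

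A \emph{system} $S$ in the variables $x$ is a finite list of polynomials in
$\ZZ[x,z]$ of degree at most two, where $z$ is a tuple of $s(S)$
\emph{auxiliary} variables. The function $\#S$ in $x$ counts the common zeros
$z$. The restriction on the degree costs nothing, since naming intermediate
products by new auxiliary variables does not change the count. The
\emph{product} of two systems is their union, taken with disjoint auxiliary
variables. A \emph{counting function} is a finite expression
\[
 f=\sum_\nu c_\nu\,q^{k_\nu}\,\#S_\nu\quad(c_\nu\in\QQ,\ k_\nu\in\ZZ),
 \qquad\text{and we put}\qquad \|f\|=\sum_\nu|c_\nu|\,B^{s(S_\nu)}.
\]
The expression is part of the data. Summing over a variable $t$ amounts to
declaring it auxiliary. Hence
\begin{equation}\label{eq:Norm}
 \|f+g\|\le\|f\|+\|g\|,\qquad \|fg\|\le\|f\|\,\|g\|,\qquad
 \Bigl\|\sum_tf\Bigr\|\le B\|f\|.
\end{equation}

Every $\one_Y$ agrees with a counting function for large $q$. Indeed, by
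Theorem~\ref{thm:Kiefe} it suffices to treat $\exists t\colon g(x,t)=0$. Let
$D$ be the degree of $g$ in $t$, let $n(x)$ be the number of roots of
$g(x,\cdot)$, and let $Z(x)$ say that all its coefficients vanish. Then the
indicator function is $1-(1-\one_Z)\prod_{i=1}^D(1-n/i)$.

A family of systems is \emph{finitely generated} if it arises from finite
families by finitely many of the following operations:
\begin{enumerate}
\item[(G1)] taking the union of two families in the same variables;
\item[(G2)] adding a dummy variable to all members;
\item[(G3)] passing to the family of all finite products of members;
\item[(G4)] declaring one variable auxiliary in all members.
\end{enumerate}

\begin{definition}
A \emph{series} in $x$ is a sequence $f=(f_j)_{j\ge0}$ of counting functions
in $x$, together with a constant $C\ge2$, such that
\begin{enumerate}
\item[(S1)] $\|f_j\|\le C^{j+1}$;
\item[(S2)] $|f_j|\le C^{j+1}q^{-j/2}$ on $\GG^x$ whenever $q\ge C$;
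\item[(S3)] all systems in all $f_j$ belong to one finitely generated family.
\end{enumerate}
It is \emph{small} if $f_0=0$. We also write $f$ for the function
$\sum_jf_j$, which is defined for $q>C^2$.
\end{definition}

A counting function which is $\Oh(1)$ is a series concentrated in index $0$.
One which is $\Oh(q^{-1/2})$ is a small series concentrated in index $1$.
To \emph{compute} a series means to produce $C$, an algorithm listing the
$f_j$, and a construction of the family in (S3). All constructions of series
below are effective in this sense.

\begin{lemma}\label{lem:Closure}
\leavevmode
\begin{enumerate}
\item[(a)] Rational linear combinations and Cauchy products of series are series.
\item[(b)] Let $\eta$ be a small series and $F(t)=\sum_i\gamma_it^i$ with
$\gamma_i\in\QQ\cap[-1,1]$. Then $F(\eta)$ is the sum of a series for large
$q$, and this series is small if $\gamma_0=0$.
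\item[(c)] Let $f(x,z)$ be a series and $g(x,z)$ a counting function with
$\sum_z|g|\le C'$ whenever $q\ge C'$. Then $(\sum_zgf_j)_j$ is a series in
$x$, which is small if $f$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (S3) is preserved by the definition of finite generation. In (a) and
(c), conditions (S1) and (S2) follow from \eqref{eq:Norm} and the triangle
inequality. In (b), take $\gamma_0$ as the term of index $0$. As the term of
index $j\ge1$ take the sum of $\gamma_i\eta_{j_1}\cdots\eta_{j_i}$ over the
$2^{j-1}$ compositions $j=j_1+\dots+j_i$ into positive parts. Each summand has
norm at most $C^{2j}$ and absolute value at most $C^{2j}q^{-j/2}$, so the
constant $2C^2$ works. The sum is $F(\eta)$ by absolute convergence.
\end{proof}

\subsection{Exact decomposition}

A fiber decomposition in the sense of \cite{Boege} records approximate fiber
sizes. The next result retains their exact values and applies to all masses.

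\begin{proposition}\label{prop:Decomp}
From a mass $w(x)$ one can compute a bound on $q$, finitely many formulas
$Y_k(x)$, rationals $\mu_k\ge0$, integers $d_k$ and small series $\eta_k$ such
that, for $q$ above the bound, the \emph{cells} $Y_k$ partition $\GG^x$ and
\[
 w=\mu_kq^{d_k}(1+\eta_k)\quad\text{on }Y_k .
\]
\end{proposition}

\begin{proof}
We show that the functions with such a decomposition are closed under the
operations which generate the masses. Indicator functions and dummy variables
present no difficulty. For sums, products and inverses we work on one cell of
a common refinement, and we may assume that the constants $\mu,\mu'$ there are
non-zero. For products and inverses use the small series
$\eta+\eta'+\eta\eta'$ and $(1+\eta)^{-1}-1$. The sum of $\mu q^d(1+\eta)$ and
$\mu'q^{d'}(1+\eta')$ is
\[
 (\mu+\mu')q^d\Bigl(1+\frac{\mu\eta+\mu'\eta'}{\mu+\mu'}\Bigr)\ \text{ if }d=d',
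 \qquad
 \mu q^d\Bigl(1+\eta+\frac{\mu'}{\mu}q^{d'-d}(1+\eta')\Bigr)\ \text{ if }d>d'.
\]
Both have the required form, because a negative power of $q$ is a small series.

For summation over $t$ it now suffices to decompose $\sum_t\one_Y(1+\eta)$,
where $Y(x,t)$ is a formula and $\eta$ is small. Use the cells of
Theorem~\ref{thm:CDM}, and let $Z$ be one of them, with data $\nu,c$. If
$\nu=0$, the sum vanishes on $Z$. Otherwise put
$g=\nu^{-1}q^{-c}\one_Z\one_Y$. On $Z$ the sum equals $\nu q^c(1+\eta')$ with
\[
 \eta'=\Bigl(\sum_tg-\one_Z\Bigr)+\sum_tg\eta .
\]
The bracket is a counting function which is $\Oh(q^{-1/2})$ everywhere. In
particular $\sum_t|g|$ is bounded, so the last term is a small series by
Lemma~\ref{lem:Closure}(c).
\end{proof}

We now substitute parameters. The point of the next lemma is that the
estimate (S2) forces exact cancellation of all large roots.

\begin{lemma}\label{lem:Special}
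Let $f$ be a series in $y$ with constant $C$, and let $b\in\FF^y$. One can
compute real-valued trigonometric sums $c_j$ with rational amplitudes and
$\|c_j\|\le C^{j+2}$ such that, over $\GG_e$,
\[
 f(b)=\sum_{j\ge0}c_j(e)\,q^{-j/2}\qquad\text{whenever }q>C^2 .
\]
All frequencies lie in the group generated by $|\FF|^{1/2}$ and the roots of
the systems in $f$ at $y=b$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:Weil} and (S1), the value of $f_i(b)$ over $\GG_e$ is
$\sum_\lambda c_{i,\lambda}\lambda^e$. Here the $\lambda$ are distinct, each is
a root times a power of $|\FF|$, and the $c_{i,\lambda}$ are rationals with
$\sum_\lambda|c_{i,\lambda}|\le C^{i+1}$. By (S2), the generating function
$\sum_\lambda c_{i,\lambda}/(1-\lambda t)$ has no pole in $|t|<|\FF|^{i/2}$.
Hence $c_{i,\lambda}=0$ unless $|\lambda|\le|\FF|^{-i/2}$. The double series
$\sum_{i,\lambda}c_{i,\lambda}\lambda^e$ is therefore dominated by
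$\sum_iC^{i+1}q^{-i/2}$ and may be reordered according to $|\lambda|$. This
gives
\[
 c_j(e)=\sum_{i\le j}\ \sum_{|\lambda|=|\FF|^{-j/2}}
 c_{i,\lambda}\,(\lambda/|\lambda|)^e .
\]
The norm of $c_j$ is at most $\sum_{i\le j}C^{i+1}\le C^{j+2}$. It is
real-valued because $c_{i,\bar\lambda}=c_{i,\lambda}$.
\end{proof}

\subsection{One modulus for all orders}

Finitely many coefficients always meet the hypothesis of
Lemma~\ref{lem:Torus} for some $m$, but this $m$ could grow with the number of
coefficients. Condition (S3) prevents that. We use the finiteness, base change
and K\"unneth theorems for \'etale cohomology with compact support \cite{SGA}.
The final step with two primes is borrowed from the usual proof of Selberg's
lemma.

\begin{proposition}\label{prop:Period}
Let $\mathcal S$ be a finitely generated family of systems in $y$, and let
$b\in\FF^y$. One can compute $m\ge1$ such that the $m$-th powers of
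$|\FF|^{1/2}$ and of the roots at $y=b$ of all $S\in\mathcal S$ generate a
torsion-free group.
\end{proposition}

\begin{proof}
Fix a prime $\ell\nmid|\FF|$. In this proof a sheaf is a constructible \'etale
sheaf of $\ZZ/\ell$-vector spaces. For a system $S$ in $x$, let $\pi_S$ be the
projection from its zero scheme to $\Aff^x_\FF$, and put
$\HH^i_S=R^i\pi_{S!}\,\ZZ/\ell$.

A \emph{frame} on $\Aff^x$ consists of a finite extension $\FF'/\FF$, a
partition of $\Aff^x_{\FF'}$ into connected locally closed strata
$U_1,\dots,U_r$ with each $U_1\cup\dots\cup U_k$ open, and connected finite
\'etale Galois covers $U_k'\to U_k$. A sheaf is \emph{adapted} to the frame if
its pullback to every $U'_k$ is a successive extension of constant sheaves.
Equivalently, it is locally constant on $U_k$ and $\pi_1(U'_k)$ acts
unipotently. Adapted sheaves are closed under extensions, tensor products, and
kernels and cokernels of morphisms between them. Any finitely many sheaves are
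adapted to some frame. Two frames have a common refinement, to which every
sheaf adapted to either of them is adapted.

We claim that for every finitely generated family there is one frame to which
all $\HH^i_S$ are adapted. This is clear for finite families. It survives (G1)
by refinement and (G2) by base change. It survives (G3) with the same frame,
since
$\HH^n_{SS'}=\bigoplus_{i+j=n}\HH^i_S\otimes\HH^j_{S'}$.

For (G4), let $\pi$ be the projection which forgets the variable in question.
An adapted sheaf $\mathcal F$ has a finite filtration with quotients
$\iota_!L$, where $\iota$ is the inclusion of a stratum $U$ and $L$ is a simple
locally constant sheaf on $U$ on which $\pi_1(U')$ acts unipotently. The
invariants of this normal subgroup form a non-zero subsheaf, so they are all
of $L$. Thus $L$ is a simple module for the finite group
$\operatorname{Gal}(U'/U)$, and there are only finitely many possibilities for
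$\iota_!L$. Choose a frame on the target to which the finitely many sheaves
$R^i\pi_!\,\iota_!L$ are adapted. By the long exact sequences, all
$R^i\pi_!\mathcal F$ are adapted to it. The Leray spectral sequence with terms
$R^i\pi_!\HH^j_S$ now proves the claim.

Apply the claim to $\mathcal S$. The point $b$ lifts to a closed point of some
$U'_k$, with residue field $\GG_n$, say. Let $V$ be the fiber of $\pi_S$ at
$b$, for any $S\in\mathcal S$. Then the $n$-th power of Frobenius is unipotent
on $H^i_c(V_{\overline\FF},\ZZ/\ell)$. The reduction modulo $\ell$ of the
lattice $H^i_c(V_{\overline\FF},\ZZ_\ell)/\text{torsion}$ is a subquotient of
this space. Fix an embedding $\overline\QQ\to\overline\QQ_\ell$ and put
$m_\ell=2(\ell-1)n$. It follows that the $m_\ell$-th powers of all roots, and
of $|\FF|^{1/2}$, are congruent to $1$ modulo the maximal ideal of
$\overline\ZZ_\ell$. A root of unity with this property has order a power of
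$\ell$. Repeating the argument with a second prime $\ell'$, we see that
$m=m_\ell m_{\ell'}$ is as required.

The construction is visibly effective, except where a frame is chosen for
finitely many sheaves $R^i\pi_!\mathcal F$ with explicit $\pi$ and
$\mathcal F$. Madore and Orgogozo
\cite[Th\'eor\`eme~0.9 and the sentence after it]{MO} compute such sheaves for
every morphism of schemes of finite type over $\overline\FF$. This provides
strata and connected Galois covers over $\overline\FF$ on which the sheaves are
constant, of rank at most $r$, say. The strata, the covers and their
automorphisms are defined over a computable finite field. Over that field, the
pullbacks of the sheaves to the covers come from representations of its
absolute Galois group of dimension at most $r$. A further extension of degree
$|\mathrm{GL}_r(\ZZ/\ell)|$ makes them constant.
\end{proof}

\subsection{Entropy profiles to all orders}

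We can now prove the main result.

\begin{theorem}\label{thm:Main}
Let $w(x_N;y)$ be a mass, for instance the indicator function of a formula.
From $w$ one can compute a constant $C$ such that, for every finite field
$\FF$, every $b\in\FF^y$ and every $I\subseteq N$, there are real-valued
trigonometric sums $u_j,v_j$ with the following properties.
\begin{enumerate}
\item[(a)] We have $\|u_j\|,\|v_j\|\le C^{j+1}$, and whenever
$q=|\FF|^e\ge4C^2$,
\begin{equation}\label{eq:Main}
 h_e(I)=\sum_{j\ge0}\bigl(u_j(e)+v_j(e)\log q\bigr)\,q^{-j/2}.
\end{equation}
In particular, the terms with $j<R$ give $h_e(I)$ to within
$2C^{R+1}(1+\log q)\,q^{-R/2}$.
\item[(b)] The sums $u_j,v_j$ are computable from $w,\FF,b,I,j$. The
amplitudes of $v_j$ are rational. Those of $u_j$ are rational linear
combinations of $1$ and logarithms of primes.
\item[(c)] From $w,\FF,b$ one can compute $m\ge1$ such that the $m$-th powers
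of all frequencies, for all $j$ and $I$ together, generate a torsion-free
group. The sums $u_0$ and $v_0$ have period $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:Decomp} to the marginal $P_I(x_I;y)$ and discard
the cells with $\mu_k=0$. Put $g_k=\mu_kq^{d_k}\one_{Y_k}$. For $q$ above a
computable bound we have $|\eta_k|\le\frac12$. Since $\sum_{x_I}P_I\le1$, this
gives $\sum_{x_I}g_k\le2$. By Lemma~\ref{lem:Closure},
\[
 p_k=\sum_{x_I}g_k(1+\eta_k)\qquad\text{and}\qquad
 r_k=\sum_{x_I}g_k(1+\eta_k)\log(1+\eta_k)
\]
are series in $y$; the first is the probability of the cell $Y_k$. On $Y_k$ we
have $\log P_I=\log\mu_k+d_k\log q+\log(1+\eta_k)$, and therefore
\begin{equation}\label{eq:Exact}
 h_e(I)=-\sum_k\bigl(p_k(b)\log\mu_k+r_k(b)\bigr)
 -\Bigl(\sum_kd_k\,p_k(b)\Bigr)\log q .
\end{equation}
The series and the bounds on $q$ used so far do not depend on $\FF$ or $b$.
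Expanding $p_k(b)$ and $r_k(b)$ by Lemma~\ref{lem:Special} and enlarging $C$
proves (a) and (b).

Only finitely many series $p_k,r_k$ occur as $I$ varies, so their systems lie
in one finitely generated family. Proposition~\ref{prop:Period} supplies $m$.
It remains to show that the coefficient $c_0$ of each $p_k(b)$ has period $m$;
the $r_k$ are small and do not contribute to $u_0$. The function
$p_k=\sum_{x_I}\one_{Y_k}P_I$ is a mass bounded by one. By
Proposition~\ref{prop:Decomp} it stays within $\Oh(q^{-1/2})$ of a finite set
$A\subset\QQ$. So the trigonometric sum $\prod_{a\in A}(c_0(e)-a)$ tends to
zero and hence vanishes. On each residue class modulo $m$, the Laurent
polynomial $\tilde c_0$ of Lemma~\ref{lem:Torus} thus takes finitely many
values on a connected torus, and it is constant.
\end{proof}

Taking $R=1$ recovers \eqref{eq:Boege}. The next example shows that its error
term has the correct order, and that periodicity stops after $j=0$.

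\begin{example}
Let $V\subseteq\Aff^2$ be a Weierstrass model of an ordinary elliptic curve
over $\FF$. Then $|V(\GG_e)|=q-t$ with $t=2\sqrt q\cos(e\theta)$ and
$\theta/\pi$ irrational. Take $o\in\FF^2\setminus V$ and
$X=(V\times\{0\})\cup(\{o\}\times\Aff^1)$. Then
\[
 h_e(\{1,2\})=\log(2q-t)-\frac{q\log q}{2q-t}
 =\log2+\frac{\log q}2-\Bigl(1+\frac{\log q}2\Bigr)\frac{\cos(e\theta)}{\sqrt q}
 +\Oh\Bigl(\frac{\log q}q\Bigr).
\]
\end{example}

In this example the term $v_1$ is caused by components with different
algebraic matroids. The following corollary makes this precise. Boege
\cite[Section~3.3]{Boege} asks whether the normalized profile of a variety
lies in the convex hull of those of its components. The corollary shows that
it does whenever a component of top dimension is defined over $\GG_e$.

\begin{corollary}
Let $X$ be an affine variety of dimension $d$ over $\FF$. Suppose that for all
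$e$ in a progression $\EE$, its absolutely irreducible components of dimension
$d$ defined over $\GG_e$ are $V_1,\dots,V_s$, where $s\ge1$. Let $r_i$ be the
dimension of the projection of $V_i$ to the coordinates $I$. Then
$v_0=\frac1s\sum_ir_i$ on $\EE$. If all $r_i$ are equal, then $v_1=0$ on
$\EE$, so that the error in \eqref{eq:Boege} is $\Oh(q^{-1/2})$ there.
\end{corollary}

\begin{proof}
Put $\delta(a)=-d_k$ if the projection of $a\in X(\GG_e)$ lies in $Y_k$. By
\eqref{eq:Exact}, $\sum_jv_jq^{-j/2}$ is the expectation of the bounded
function $\delta$. Let $V_i^\circ$ be a dense open subset of $V_i$ which meets
no other component and on which the projection has fibers of dimension
$d-r_i$. These sets contain all but $\Oh(q^{d-1})$ points of $X(\GG_e)$, and
each has probability $1/s+\Oh(q^{-1/2})$ by the Lang--Weil bound.

The points of $V_i^\circ$ with $\delta>r_i$ lie above $\Oh(q^{r_i})$ values,
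each of probability $\Oh(q^{-r_i-1})$. Those with $\delta<r_i$ lie above values
whose probability is at least a constant times $q^{1-r_i}$. There are
$\Oh(q^{r_i-1})$ such values, each with $\Oh(q^{d-r_i})$ preimages in
$V_i^\circ$. Both events thus have probability $\Oh(1/q)$, and the expectation
of $\delta$ is $\sum_ir_i\Pr[V_i^\circ]+\Oh(1/q)$. As
$\sum_i\Pr[V_i^\circ]=1+\Oh(1/q)$, both claims follow by comparing
coefficients.
\end{proof}

\section{Information inequalities and conditional independence}\label{sec:Ineq}

Fix a definable distribution, with $C$ and $m$ as in Theorem~\ref{thm:Main}.
A \emph{branch} is the progression $\EE$ of all $e$ with $q\ge4C^2$ in one
residue class modulo $m$.

\subsection{Polynomial functionals}

The same $m$ branches serve for every linear or non-linear information
inequality. The density statement below uses an argument known from linear
recurrences \cite{BG}.

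\begin{theorem}\label{thm:Branch}
Let $\EE$ be a branch and $\Phi$ a real polynomial of degree $D$ on
$\RR^{2^N}$. Either $\Phi(h_e)=0$ for all $e\in\EE$, or there are
$\kappa\in\frac12\NN$, an integer $0\le\delta\le D$ and a trigonometric sum $c$
such that
\begin{equation}\label{eq:Order}
 \Phi(h_e)=q^{-\kappa}(\log q)^\delta\bigl(c(e)+o(1)\bigr)\qquad(e\in\EE),
\end{equation}
and $c$ does not vanish identically on any subprogression of $\EE$. In the
second case only $\Oh(\log E)$ members $e\le E$ of $\EE$ satisfy
$\Phi(h_e)=0$, and those with $\Phi(h_e)<0$ have a natural density.
\end{theorem}

\begin{proof}
Multiplying out the absolutely convergent series \eqref{eq:Main} gives
\[
 \Phi(h_e)=\sum_{j\ge0}\ \sum_{i\le D}c_{j,i}(e)\,(\log q)^i\,q^{-j/2}
\]
on $\EE$. The terms with $j\ge R$ contribute $\Oh(q^{-R/2}(\log q)^D)$, and the
$m$-th powers of the frequencies lie in the group of
Theorem~\ref{thm:Main}(c). If all $c_{j,i}$ vanish on $\EE$, we are in the
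first case. Otherwise take the least $j=2\kappa$, and then the largest
$i=\delta$, for which $c=c_{j,i}$ does not. This gives \eqref{eq:Order}. By
Lemma~\ref{lem:Torus} we have $c(e)=\tilde c(z_e)$ with $\tilde c\ne0$, so $c$
vanishes on no subprogression. The zero set of $\tilde c$ is a null set in
$T$. Hence the $e$ with $\Phi(h_e)<0$ have a density in $\EE$, namely the Haar
measure of $\{\tilde c<0\}$.

To count zeros, write $e=\min\EE+mt$ and
\[
 L(t)=\sum_{i\le D}c_{2\kappa,i}(e)(\log q)^i=\sum_\zeta p_\zeta(t)\,\zeta^t .
\]
The $p_\zeta$ are polynomials of degree at most $D$, not all zero, and no ratio
of two distinct $\zeta$ is a root of unity. If $\Phi(h_e)=0$, then
$L(t)=\Oh(\rho^t)$ for a fixed $\rho<1$. Consider the zeros $t=t_0+s$ with
$0\le s\le\eps t_0$. We have $L(t_0+s)=\langle\gamma,\mathbf v(s)\rangle$,
where $\mathbf v(s)=(s^i\zeta^s)_{i\le D,\,\zeta}$ and $\gamma$ depends on
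$t_0$. One entry of $\gamma$ is $\zeta^{t_0}$ times the leading coefficient of
a non-zero $p_\zeta$, so $\gamma$ is bounded away from zero.

Suppose that the vectors $\mathbf v(s)$ of these zeros span the whole space.
Their entries lie in a fixed number field and have logarithmic height
$\Oh(\eps t_0+1)$. Liouville's inequality for a non-zero maximal minor and
Cramer's rule give $|\gamma|\le\rho^{t_0}\exp(\Oh(\eps t_0+1))$. For a small
fixed $\eps$ and large $t_0$ this is impossible. So all these $s$ are zeros of
a non-zero, non-degenerate linear recurrence of bounded order. By Schmidt's
theorem \cite{Schmidt}, the number of zeros of such a recurrence is bounded in
terms of its order alone. Finally, $\Oh(\log E)$ intervals
$[t_0,(1+\eps)t_0]$ cover the integers up to $E$.
\end{proof}

We call $q^{-\kappa}(\log q)^\delta$ the \emph{order} of $\Phi$ on $\EE$.

\subsection{Rates of conditional independence}

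Up to a logarithmic factor, a conditional mutual information behaves like a
sum of squares. This restricts its order, by the following lemma. Its proof
uses the orthogonality of trace functions in the way of Deligne's argument in
\cite[Section~5]{EK}.

\begin{lemma}\label{lem:Parity}
Let $f(x;y)$ be a counting function, $b\in\FF^y$ and
$M(e)=\sum_{a\in\GG_e^x}f(a;b)^2$. For every progression $\EE$,
\[
 \limsup_{e\in\EE}\frac{\log M(e)}{\log q}\in\ZZ\cup\{-\infty\}.
\]
\end{lemma}

\begin{proof}
Fix a prime $\ell\nmid q$ and identify $\overline\QQ_\ell$ with $\CC$. We use
\cite[Th\'eor\`eme~3.3.1]{Deligne}: the functor $R^i\pi_!$ takes mixed sheaves
of weights at most $n$ to mixed sheaves of weights at most $n+i$, all weights
being integers. Together with the trace formula, it yields a partition of
$\Aff^x_\FF$ into smooth connected strata $U$ on each of which
\[
 f(a;b)=\sum_ic_i\tr(\sigma_a\mid E_i).
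\]
Here $c_i\in\QQ$, the $E_i$ are irreducible lisse sheaves, pure of integral
weights, and $\sigma_a\in\pi_1(U)$ is the geometric Frobenius of
$a\in U(\GG_e)$. The strata make non-negative contributions to $M$, so it
suffices to treat one of them. If its field of constants is $\GG_s$, it has no
points unless $s\mid e$. In that case it contributes $s$ times as much as it
does when regarded as a variety over $\GG_s$. We may therefore assume that $U$
is geometrically connected. Let $n=\dim U$, and let $G\subseteq\pi_1(U)$ be the
geometric fundamental group.

Group the terms of $f$ by weight. Let $k$ be the largest weight whose part is
non-zero at some $a_0\in U(\GG_{e_0})$ with $e_0\in\EE$; if there is none, $U$
contributes zero on $\EE$. Keep only the $E_i$ of weight $k$ and twist them to
weight zero. On $\EE$ we then have $f=q^{k/2}(g+\Oh(q^{-1/2}))$, where
$g(a)=\sum_ic_i\tr(\sigma_a\mid E_i)$ is bounded and $g(a_0)\ne0$. In weight
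zero, the dual sheaf has the complex conjugate trace function. Apply the trace
formula to $E_i\otimes E_j^\vee$. The cohomology in degrees below $2n$
contributes $\Oh(q^{n-1/2})$. The top degree is given by the $G$-coinvariants,
which agree with the invariants because the $E_i$ are semisimple
$G$-modules. So the contribution of $U$ to $M(e)$ is
\[
 q^{n+k}\bigl(\tau(e)+\Oh(q^{-1/2})\bigr),\qquad
 \tau(e)=\sum_{i,j}c_ic_j\tr\bigl(\mathrm{Frob}^e\mid\Hom_G(E_j,E_i)\bigr).
\]
By purity, $\tau$ is a trigonometric sum. It suffices to show
$\tau(e_0)\ne0$, for then $\tau$ does not tend to zero on $\EE$ and the
$\limsup$ is $n+k$.

Write $E_i=\bigoplus_WW\otimes M_{i,W}$, where $W$ runs over the irreducible
$G$-modules which occur in some $E_i$. The element $\sigma=\sigma_{a_0}$
permutes the isotypic components, and only those which it fixes contribute to
traces. By Schur's lemma it acts on a fixed component as
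$A_W\otimes B_{i,W}$, with $A_W$ independent of $i$. Scale $A_W$ so that it has
an eigenvalue of modulus one. By purity, all eigenvalues of all $B_{i,W}$ then
have modulus one, and $\tr B_{i,W}^{-1}=\overline{\tr B_{i,W}}$. On the
summand $\Hom(M_{j,W},M_{i,W})$ of $\Hom_G(E_j,E_i)$, the element $\sigma$
acts by $\phi\mapsto B_{i,W}\,\phi\,B_{j,W}^{-1}$. With
$\gamma_W=\sum_ic_i\tr B_{i,W}$ and sums over the fixed $W$, we obtain
\[
 g(a_0)=\sum_W\gamma_W\tr A_W,\qquad \tau(e_0)=\sum_W|\gamma_W|^2 .
\]
Since $g(a_0)\ne0$, some $\gamma_W$ is non-zero, and $\tau(e_0)>0$.
\end{proof}

\begin{theorem}\label{thm:CI}
Let $I,J,K\subseteq N$, let $\beta(e)=h_e(I:J\mid K)$, and let $\EE$ be a
branch.
\begin{enumerate}
\item[(a)] Either $\beta$ vanishes on $\EE$, or there is an integer
$\kappa\ge0$ such that, for every $\eps>0$ and all sufficiently large
$e\in\EE$,
\[
 q^{-\kappa-\eps}\le\beta(e)\le\Oh(q^{-\kappa}\log q).
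\]
\item[(b)] Suppose that the distribution is uniform on a definable set $X$.
Then one can decide which case holds and compute $\kappa$. If
$|X(\GG_e)|=\Oh(q^d)$ on $\EE$, then $\kappa\le4d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume that $\beta$ does not vanish on $\EE$, and take $\kappa$ from
Theorem~\ref{thm:Branch}. This gives the upper bound, and
$\limsup\log\beta/\log q=-\kappa$ along every subprogression of $\EE$.

Let $P(a,a',c)$ be the joint law of $(\xi_I,\xi_J,\xi_K)$, and form
$Q=P(a,c)P(a',c)P(c)^{-1}$ from its marginals. Both are masses, they have the
same total, and $P=0$ wherever $Q=0$. Summing over the support of $Q$, we have
$\beta=\sum Q\,\phi(P/Q)$ with $\phi(t)=t\log t-t+1$. For $t\ge0$,
\[
 \frac{(t-1)^2}{2(t+1)}\le\phi(t)\le
 6\bigl(1+\log\max(t,1)\bigr)\frac{(t-1)^2}{t+1}.
\]
The lower bound follows from $\phi''(t)=1/t$. For the upper bound use
$\phi(t)\le(t-1)^2$ when $t\le2$ and $\phi(t)\le t\log t$ when $t\ge2$. By
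Proposition~\ref{prop:Decomp}, $P/Q$ is bounded by a power of $q$. Hence
\begin{equation}\label{eq:Delta}
 \tfrac12\Delta\le\beta\le\Oh(\log q)\,\Delta,\qquad\text{where }
 \Delta=\sum\frac{(P-Q)^2}{P+Q}.
\end{equation}

Decompose $P$ and $Q$ with common cells $Y_k$, and discard the cells on which
$Q=0$. On $Y_k$, the sum $P+Q$ lies between positive constant multiples of
$q^{d_k}$ for an integer $d_k$. In particular $q^{d_k}\sum\one_{Y_k}=\Oh(1)$.
Moreover $g_k=\one_{Y_k}q^{-d_k}(P-Q)$ is a series, and $\Delta$ lies between
positive constant multiples of $\sum_kq^{d_k}\sum g_k^2$. Fix an integer
$R>\kappa$ and let the counting function $f_k$ be the sum of the first $R$
terms of $g_k$. Then $g_k-f_k=\Oh(q^{-R/2})\one_{Y_k}$. For
$M(e)=\sum_kq^{d_k}\sum f_k^2$ we get
\begin{equation}\label{eq:Compare}
 \Delta=\Oh(M+q^{-R}),\qquad M=\Oh(\Delta+q^{-R}).
\end{equation}
By \eqref{eq:Delta} and \eqref{eq:Compare}, $\limsup\log M/\log q=-\kappa$
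along every subprogression of $\EE$. Lemma~\ref{lem:Parity}, applied to each
$f_k$, shows that $\kappa$ is an integer.

For the lower bound we use a consequence of the subspace theorem due to
Evertse and to van der Poorten and Schlickewei; a proof is in
\cite[Theorem~6]{FH}. Let $\Lambda_i$ be algebraic integers, no ratio of which
is a root of unity, with $\Lambda=\max|\Lambda_i|>1$, and let $\gamma_i\ne0$ be
algebraic. Then $|\sum_i\gamma_i\Lambda_i^t|\ge\Lambda^{(1-\eps)t}$ for every
$\eps>0$ and all large $t$. By Theorem~\ref{thm:Weil}, $\EE$ splits into
finitely many subprogressions on which $q^rM(e)$ has this form, for a large
fixed integer $r$. On each of them the $\limsup$ above identifies $\Lambda$.
Thus $M(e)\ge q^{-\kappa-\eps}$ for every $\eps>0$ and all large $e\in\EE$.
Since $R>\kappa$, \eqref{eq:Compare} and \eqref{eq:Delta} transfer this to
$\beta$.

(b) For a uniform distribution, $P-Q$ is a rational number with denominator at
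most $|X(\GG_e)|^2$. If $\beta(e)\ne0$, then \eqref{eq:Delta} gives
$\beta(e)\ge\frac14|X(\GG_e)|^{-4}$, and so $\kappa\le4d$. As one may always
take $d=|N|$, it suffices to compute the coefficients of $\beta$ with
$j\le8|N|$ and to find the first which does not vanish on $\EE$, if there is
one. After restriction to $\EE$, their amplitudes are explicit
$\overline\QQ$-linear combinations of $1$ and logarithms of primes. These
numbers are linearly independent over $\overline\QQ$ by Baker's theorem
\cite[Theorem~2.1]{Baker}, so vanishing can be tested.
\end{proof}

\begin{corollary}
For all sufficiently large $e$, the set of exact conditional independences and
functional dependences of a definable distribution depends only on
$e\bmod m$. A conditional mutual information which tends to zero on a branch
is $\Oh(\log q/q)$ there.
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem~\ref{thm:CI}(a). For the second,
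\eqref{eq:Order} excludes $\kappa=0$, so $\kappa\ge1$.
\end{proof}

\begin{example}
The bound $4d$ is attained for every $d\ge1$. Let
$X\subseteq\{0,1\}^2\times\Aff^{d+1}$ have fibers of sizes $q^d$, $q^d+1$,
$q^d-1$, $q^d$ above $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$: take a hyperplane and
add or remove a point. This $2\times2$ table has determinant one, so
$P-Q=\pm(4q^d)^{-2}$ in each entry and $h_e(1:2)\sim q^{-4d}/32$.
\end{example}

\subsection{Testing essential conditionality}

We return to the problem of Section~\ref{sec:Example}. Let $\alpha$ be a linear
functional and $\beta$ a sum of conditional mutual informations. Say that a
branch $\EE$ is a \emph{witness} if, for every real $\lambda$, the $e\in\EE$
with $(\alpha+\lambda\beta)(h_e)<0$ have positive density. Whether this happens
is determined by a part of the series whose length is known in advance.

\begin{corollary}\label{cor:Witness}
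Consider the uniform distribution on a definable set with
$|X(\GG_e)|=\Oh(q^d)$, and a branch $\EE$ on which $\beta(h_e)$ is not
identically zero. Let $q^{-\kappa}(\log q)^\delta$ be the larger of the orders
of $\alpha$ and $\beta$ (that of $\beta$, if $\alpha$ vanishes on $\EE$). Let
$\tilde c_\alpha,\tilde c_\beta$ be the Laurent polynomials on a common torus
$T$ which represent their coefficients at this order. Then $\kappa\le4d$, and
$\EE$ is a witness if and only if
\[
 \forall\lambda\in\RR\ \ \exists z\in T\colon\quad
 \tilde c_\alpha(z)+\lambda\tilde c_\beta(z)<0 .
\]
\end{corollary}

\begin{proof}
The bound on $\kappa$ follows from Theorem~\ref{thm:CI}(b). The condition is
sufficient by the density formula in the proof of Theorem~\ref{thm:Branch}.
Suppose that it fails for some $\lambda$. We have $\tilde c_\beta\ge0$, and the
two polynomials are not both zero. Hence
$\tilde c_\alpha+(\lambda+1)\tilde c_\beta$ is non-negative and non-zero, and
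the violations of $\alpha+(\lambda+1)\beta\ge0$ have density zero.
\end{proof}

\begin{remark}
Some questions of effectivity remain open. We give no bounds on running times.
The threshold for the lower bound in Theorem~\ref{thm:CI}(a) comes from the
subspace theorem and is ineffective. For rational $\alpha$,
Corollary~\ref{cor:Witness} produces a sentence about the real field with
logarithms of primes as parameters, and we do not claim that all such
sentences can be decided. Finally, for a functional with terms of both signs,
such as Ingleton's, Theorem~\ref{thm:Main} finds the order whenever there is
one, but we know no bound on it. A computable bound would make it decidable
whether the functional vanishes on a branch.
\end{remark}

\end{document}
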